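# A Wilks Inequality for Random Forests and Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what remains of Wilks' theorem for a random forest that is not asymptotically linear, or even asymptotically normal. The jackknife empirical likelihood (EL) interval can then have arbitrarily small coverage for every nonrandom target. We trace this failure to a linearization and remove it by reweighting the trees already grown. For predictions at $k$ test points, the resulting EL region with $\chi^2_k$ calibration asymptotically covers a nonrandom center with at least the nominal probability. For $k=1$ the center is the median prediction. For asymptotically linear ensembles under dense subsampling it is the mean, and the coverage is exact. The subsample size may be proportional to the sample size. The proof shows that reweighting acts in the limit as a Gaussian shift, and then applies Gromov's waist inequality. For categorical data the result covers arbitrary bounded base learners, including greedy trees without honesty.

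## 1 Introduction

A random forest (Breiman, 2001) averages trees grown on subsamples of size $s$ from $n$ observations. Chiang, Matsushita and Otsu (2025), henceforth CMO, construct an EL statistic for its prediction from jackknife-after-subsampling pseudo-values. Their chi-squared limit requires $s/n\to0$ and a variance ratio condition, under which the forest is asymptotically a sample mean. Simple ensembles fall outside this framework. For example, a majority vote on fair binary labels, averaged over half-samples, has a uniform limit law.

This paper starts from an algebraic feature of those pseudo-values. Because CMO use the same denominator in every leave-one-out forest, their estimating equation is the first-order part of a likelihood-ratio reweighting of the trees. We ask what EL delivers if the higher-order parts are kept.

The answer is that Wilks' theorem survives as an inequality, with the usual degrees of freedom. Let $\mathcal C_n(c)$ be the unlinearized EL region at $k$ test points with critical value $c$. There is a nonrandom $m_n\in\mathbb R^k$ such that, up to a negligible enlargement of the region,
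$$
\mathbb P\{m_n\in\mathcal C_n(c)\}\ \ge\ \mathbb P\{\chi^2_k\le c\}-o(1)\qquad\text{for all }c .
$$
Hoeffding projections of many orders may contribute at once, and the user need not know which. The linearized intervals have no such property: their coverage can be below any prescribed level at all nonrandom points simultaneously.

The main step is a representation theorem. In the limit, the forest is a nonlinear function of independent Gaussian variables, and the EL region is the image of an ellipsoid around them. The Efron–Stein bias, which makes the jackknife conservative in linear problems, ensures that this ellipsoid contains the ball of radius $\sqrt c$. Coverage thus becomes a statement about Gaussian neighborhoods of the fibers of a map into $\mathbb R^k$, which is the subject of Gromov's waist inequality.

There are two limitations. For $k\ge2$ the center is in general only shown to exist, and an example shows that neither the mean nor the coordinatewise median can replace it. Also, the region is defined by a nonconvex program, and we give no guarantee for solving it numerically.

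### 1.1 Literatures

Inference for forests has mostly proceeded through asymptotic normality (Mentch and Hooker, 2016; Wager and Athey, 2018; Peng, Coleman and Mentch, 2022). This includes CMO and the cheap bootstrap of RoyChowdhury and Lam (2026). Non-normal limits for bagging go back to Bühlmann and Yu (2002). For fixed-order $U$-statistics of exchangeable arrays, Le Minh (2026) characterizes when Gaussian inference survives degeneracy.

EL is due to Owen (1988). Linearized versions for $U$-statistics were developed by Wood, Do and Broom (1996) and Jing, Yuan and Zhou (2009). Matsushita and Otsu (2021) connect the loss of pivotality under nonstandard Gaussian limits to the bias found by Efron and Stein (1981). Namkoong (2026) obtains nonstandard calibrations for directionally differentiable functionals, and Andrews and Mikusheva (2016) bound distance statistics using curvature. Kuchibhotla, Balakrishnan and Wasserman (2024) base intervals on median bias, using sample splitting. We know of no earlier chi-squared guarantee for general nonlinear ensembles, or of an earlier use of waist inequalities for likelihood regions.

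Several tools are borrowed. Reweighting resamples is the tilting device of Efron (1981), and capping the weights follows Ionides (2008). Our moment calculations are in the tradition of Dynkin and Mandelbaum (1983) and de Jong (1990). The idea of writing a low-degree polynomial as a function of nearly Gaussian pieces appears in De and Servedio (2014) and Herry, Malicet and Poly (2024). We prove a version that holds uniformly over the data weights.

**Notation:** Limits are as $n\to\infty$, and $\lesssim$ hides constants independent of $n$. The Euclidean norm is $|\cdot|$, and $K^\delta$ is the closed $\delta$-neighborhood of a set $K$. The standard normal distribution function is $\Phi$. The monic Hermite polynomials are $H_j$, and $H_\alpha(x)=\prod_aH_{\alpha_a}(x_a)$ for a multi-index $\alpha$.

## 2 Empirical likelihood without linearization

Let $Z_1,\dots,Z_n$ be i.i.d. from a law $P$ that may depend on $n$. The base learner $h_n:\mathcal Z^s\times\Omega\to\mathbb R^k$ is square integrable and symmetric in its $s$ data arguments, and $k$ is fixed. Draw $N=N_n$ independent uniform subsets $\iota_b\subset\{1,\dots,n\}$ of size $s$ and independent seeds $\omega_b$. Put
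$$
h_b=h_n(Z_{\iota_b},\omega_b),\qquad \hat\theta_n=\frac1N\sum_{b=1}^Nh_b,\qquad U_n=\mathbb E_*[h_b],\qquad \theta_n=\mathbb E[h_b],
$$
where $\mathbb E_*$ conditions on the data. Thus $U_n$ is the complete forest.

Let $\rho=s/n$ and $\xi_{bi}=(\mathbb I\{i\in\iota_b\}-\rho)/(1-\rho)$, and write observation weights as $w_i=(1+u_i)/n$. The estimating equation of CMO can be rearranged as
$$
\hat\theta_n+\frac{n-1}{n}\sum_{i=1}^nu_i\hat\Delta_i=\theta,\qquad \hat\Delta_i=\frac1N\sum_{b=1}^N\xi_{bi}h_b. \tag{1}
$$
Apart from the factor $(n-1)/n$, its left side is the first-order expansion of $N^{-1}\sum_bL_b(u)h_b$, where
$$
L_b(u)=\prod_{i=1}^n(1+u_i\xi_{bi})=\prod_{i\in\iota_b}\frac{sw_i}{\rho}\prod_{i\notin\iota_b}\frac{1-sw_i}{1-\rho}.
$$
This is the likelihood ratio for including observations independently with probabilities $sw_i$ instead of $\rho$.

We keep the whole product and cap it at a level $M=M_n\ge1$. On $\mathcal U=\{u:\sum_iu_i=0,\ \max_i|u_i|\le(1-\rho)/2\}$, define
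$$
\hat\theta(u)=\frac{\sum_b\min\{L_b(u),M\}\,h_b}{\sum_b\min\{L_b(u),M\}},\qquad
\ell(\theta)=\inf\Big\{-2\sum_{i=1}^n\log(1+u_i):u\in\mathcal U,\ \hat\theta(u)=\theta\Big\},
$$
with $\inf\emptyset=\infty$. The EL region is $\mathcal C_n(c)=\{\theta:\ell(\theta)\le c\}$. It is the image under $\hat\theta(\cdot)$ of the compact convex set
$$
\mathcal U(c)=\Big\{u\in\mathcal U:-2\sum_i\log(1+u_i)\le c\Big\}.
$$
It is therefore connected. It also lies in the convex hull of the tree predictions and requires no new trees.

To measure distances, fix a positive definite matrix $\Sigma_n\succeq\mathbb V(U_n)$. The leading case is $\Sigma_n=\mathbb V(U_n)$, and the procedure itself does not use $\Sigma_n$. Let $|y|_n=|\Sigma_n^{-1/2}y|$, with associated distance $\operatorname{dist}_n$, and let
$$
\kappa_n=\max\{1,\ \mathbb E|h_b-\theta_n|_n^2\}.
$$
In the leading case, $\kappa_n$ measures the variance reduction from averaging. Finally, let $\Delta_i=U_n-U_n^{(i)}$, where $U_n^{(i)}$ is the complete forest without observation $i$.

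**Assumption 1.**

(i) $\rho\le\bar\rho<1$ and $\kappa_n=O(\rho^{-d})$ for some fixed $\bar\rho$ and positive integer $d$.

(ii) $\sum_i\mathbb E[|\Delta_i|_n^2\,\mathbb I\{|\Delta_i|_n>\varepsilon\}]\to0$ for every $\varepsilon>0$.

(iii) $M\to\infty$ and $M^2\kappa_n/N\to0$.

For $k=1$ in the leading case, the variance ratio condition of CMO is equivalent to $\kappa_n=o(\rho^{-2})$. Part (i) allows any power. It also allows $s\asymp n$ when the correlation between trees stays bounded away from zero. Part (ii) is Lindeberg's condition for the jackknife differences. Part (iii) makes the Monte Carlo error of the prediction negligible. In both the dense and the sparse regimes of CMO, it holds for any diverging $M=o(\sqrt s)$.

**Theorem 1 (Wilks inequality).** *Under Assumption 1, there are nonrandom $m_n\in\mathbb R^k$ with $|m_n-\theta_n|_n=O(1)$, and numbers $\varepsilon_n\to0$, such that*
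$$
\mathbb P\{\operatorname{dist}_n(m_n,\mathcal C_n(c))\le\varepsilon_n\}\ \ge\ \mathbb P\{\chi^2_k\le c\}-\varepsilon_n\qquad\text{for all }c>0 .
$$

The proof is in Section A.3.

For a scalar prediction the center can be identified and the enlargement removed. Let $\bar d=\limsup_n\sum_i\mathbb E|\Delta_i|_n^2$ be the factor by which the complete jackknife overstates the variance. By (3) and (5) below, $\bar d$ is finite, and $\bar d\le d$ if $s/n\to0$. Write $\chi^2_1(b^2)$ for the square of an $\mathcal N(b,1)$ variable.

**Theorem 2.** *Let Assumption 1 hold with $k=1$ and $\Sigma_n=\mathbb V(U_n)$, and let $c>0$.*

*(i) If $m_n$ is a median of $\hat\theta_n$, then $\limsup_n\mathbb P\{\ell(m_n)>c\}\le\mathbb P\{\chi^2_1>c\}$.*

*(ii) More generally, if $\mathbb P\{\hat\theta_n\le\vartheta_n\}\to\Phi(b)$ for nonrandom $\vartheta_n$ and $b\in\mathbb R$, then $\limsup_n\mathbb P\{\ell(\vartheta_n)>c\}\le\mathbb P\{\chi^2_1(b^2)>c\}$.*

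*(iii) For the mean, $\limsup_n\mathbb P\{\ell(\theta_n)>c\}\le\mathbb P\{\chi^2_1(4\bar d+\log4)>c\}$.*

The proof is in Section A.4. When $s/n\to0$, part (iii) covers the parameter of CMO with a critical value of order $d$. Section 5 shows that this order is necessary.

## 3 Nonlinear asymptotics and Gaussian representation

To see where the inequality comes from, suppose that a statistic equals $g(G)$ for a standard normal vector $G$ and a continuous map $g$ into $\mathbb R^k$. Its likelihood region is $\{g(G+v):|v|^2\le c\}$. This contains $y$ exactly when $G$ lies within $\sqrt c$ of the fiber $g^{-1}(y)$. The following result says that some fiber does at least as well as a linear subspace of codimension $k$.

**Waist inequality** (Gromov, 2003; see also Klartag, 2017). *Let $r\ge k$, let $G\sim\mathcal N(0,I_r)$, and let $g:\mathbb R^r\to\mathbb R^k$ be continuous. There is $y\in\mathbb R^k$ such that $\mathbb P\{\operatorname{dist}(G,g^{-1}(y))^2\le c\}\ge\mathbb P\{\chi^2_k\le c\}$ for all $c>0$.*

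The next theorem reduces forests to this situation. Let $\mathcal C_n^\circ(c)=\Sigma_n^{-1/2}(\mathcal C_n(c)-\theta_n)$. We call the subsampling *dense* if
$$
M^2s\kappa_n/N\to0. \tag{2}
$$
In the setting of CMO, this is their dense regime with a slowly growing $M$.

**Theorem 3 (Gaussian representation).** *Let Assumption 1 hold. Every subsequence has a further subsequence along which there exist finitely or countably many statistics $G_n=(G_{n,a})_a$, integers $j_a\ge1$, and $\mathbb R^k$-valued polynomials $g_r$ in the first $r$ coordinates, with the following properties.*

*(i) The $G_{n,a}$ converge jointly in distribution to independent standard normals $G=(G_a)_a$. The variables $g_r(G)$ have an $L^2$ limit $g(G)$, and $\Sigma_n^{-1/2}(\hat\theta_n-\theta_n)\overset d\to g(G)$.*

*(ii) For all $c,\delta>0$, the sets $\mathcal G_{n,r}(c)=\{g_r(G_n+v):\sum_av_a^2/j_a\le c\}$ satisfy*
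$$
\lim_{r\to\infty}\liminf_n\mathbb P\{\mathcal G_{n,r}(c)\subseteq\mathcal C^\circ_n(c)^\delta\}=1 .
$$

*(iii) Under (2), the same holds with $\mathcal G_{n,r}(c)$ and $\mathcal C_n^\circ(c)$ interchanged.*

The proof is in Section A.2.

The coordinate $G_{n,a}$ is a degenerate $U$-statistic of order $j_a$. The jackknife overstates its variance by the factor $j_a$, and reweighting accordingly moves it $\sqrt{j_a}$ times as far as it would move a sample mean. This only enlarges the region. Using fewer trees than (2) requires also cannot shrink the region asymptotically, since part (ii) does not assume (2).

Under dense subsampling the region has the right size, and Theorem 1 is sharp.

**Corollary 4.** *Let Assumption 1 and (2) hold with $\Sigma_n=\mathbb V(U_n)$. Then $\mathcal C^\circ_n(c)$ has diameter $O_p(1)$. If, in addition, $U_n$ differs from its Hájek projection by a remainder $R_n$ with $\mathbb E|R_n|_n^2\to0$, then $\ell(\theta_n)\overset d\to\chi^2_k$, and $\mathcal C_n^\circ(c)$ is within Hausdorff distance $o_p(1)$ of the ball of radius $\sqrt c$ around $\Sigma_n^{-1/2}(\hat\theta_n-\theta_n)$.*

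The proof is in Section A.5. A centered ball has the largest Gaussian measure among its translates, so in this case no center has asymptotic coverage above $\mathbb P\{\chi^2_k\le c\}$.

## 4 Application to greedy random forests

We now give a condition on the data alone under which the base learner can be arbitrary.

**Assumption 2.** The law $P$ has finite support, and its smallest atom $p_n$ satisfies $np_n\to\infty$.

This describes categorical or binned features and responses. The number of cells may grow at any rate $o(n)$ and may exceed $s$.

**Lemma 5.** *Assumptions 1(i) and 2 imply Assumption 1(ii).*

**Theorem 6 (EL for arbitrary learners).** *Let Assumption 2 hold, with $s/n\le\bar\rho<1$, $M\to\infty$ and $M^2/N\to0$. Fix any positive integer $d$, and let $h_n$ be any symmetric learners with values in $[0,1]^k$. Then the conclusion of Theorem 1 holds with*
$$
\Sigma_n=\mathbb V(U_n)+\tau_n^2I,\qquad \tau_n=(s/n)^d+M^2/\sqrt N .
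$$

Both results are proved in Section A.6.

The learner may be a subsampled CART tree of any depth, with any pruning or feature selection. No honesty, regularity of splits or variance lower bound is assumed. If $s\le n^\beta$ with $\beta<1$, polynomially many trees make $\tau_n$ smaller than any given power of $1/n$. If $s\asymp n$ and $M^4\lesssim N$, the enlargement is $o(1)$ on the scale of the predictions.

The condition $np_n\to\infty$ cannot be weakened to $np_n\gtrsim1$. Take Bernoulli data with mean $(\log2)/n$, the subsample mean as learner, $s\asymp\sqrt n$, $d=3$ and $N$ large. With probability tending to $1/2$, all observations vanish and the region is $\{0\}$. Otherwise, by Lemma 8, it lies above $(1-o_p(1))/(2n)$. No center then has asymptotic coverage above $1/2$.

## 5 Comparison with jackknife empirical likelihood

We compare the procedures in designs where the limits can be computed exactly. Let $Z_i$ be uniform on $\{-1,1\}$, and take $k=1$, $\theta_n=0$ and $\Sigma_n=\mathbb V(U_n)$. Put
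$$
G_n=n^{-1/2}\sum_iZ_i,\qquad W_j=n^{-j/2}\sum_{i_1,\dots,i_j\text{ distinct}}Z_{i_1}\cdots Z_{i_j}.
$$
Every complete forest on these data has the form $\Sigma_n^{-1/2}U_n=\sum_{j\ge1}\gamma_{n,j}W_j$.

**Theorem 7.** *(i) Let Assumption 1 and (2) hold, suppose $\gamma_{n,j}\to\gamma_j$ for each $j$, and put $g=\sum_j\gamma_jH_j$. Up to $o_p(1)$ errors in the endpoints, $\mathcal C_n^\circ(c)$ equals $g([G_n-\sqrt c,\,G_n+\sqrt c])$. The standardized jackknife EL and modified EL intervals of CMO both equal $g(G_n)\pm\sqrt c\,|g'(G_n)|$.*

*(ii) Let $c,\eta>0$, and let $s\to\infty$ with $s/n\le\bar\rho$. There is an ensemble as in (i) for which $\ell(\theta_n)\overset d\to\chi^2_1$, while each of the two intervals $\mathcal J_n(c)$ of CMO satisfies*
$$
\limsup_n\ \sup_{\vartheta\in\mathbb R}\ \mathbb P\{\vartheta\in\mathcal J_n(c)\}\le\eta .
$$

The proof is in Section A.7. It also shows that every standardized polynomial $g$ arises from some ensemble. The nonlinear examples violate the variance ratio condition, so they do not contradict the theorems of CMO. Three cases are instructive.

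*Majority vote on half-samples.* Let $h_n=\operatorname{sign}(Z_1+\dots+Z_s)$ and $s/n\to1/2$. Then $\mathbb E[U_nW_j]\to2^{-j/2}\mathbb E[\operatorname{sign}(G)H_j(G)]$, so $g$ is proportional to $2\Phi-1$. At the nominal level $0.95$, the unlinearized interval covers $\theta_n$ with limiting probability $0.95$. The jackknife intervals cover it with limiting probability
$$
\mathbb P\{|\Phi(G)-\tfrac12|\le1.96\,\Phi'(G)\}\approx0.77 .
$$

*The cost of targeting the mean.* For even $d$, take $g$ proportional to $x^d-\mathbb EG^d$. Then $\ell(\theta_n)\overset d\to(|G|-x_d)^2$, where $x_d=(\mathbb EG^d)^{1/d}\sim\sqrt{d/e}$. A critical value for the mean must therefore grow linearly in $d$.

*Two test points.* The same construction with vector coefficients gives $g(x)=(x,(x^2-1)/\sqrt2)$. By Theorem 3, the region collapses onto an arc of a parabola. The mean and the coordinatewise median both lie off the parabola, so their coverage tends to zero for every $c$. The vertex is a valid center. Theorem 1 thus cannot be obtained by applying Theorem 2 to each coordinate.

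## Appendix A. Proof of main results

### A.1 Hoeffding's decomposition

The region $\mathcal C_n(c)$ is affine equivariant, so we take $\theta_n=0$ and $\Sigma_n=I$ and write $U=U_n$. Let $\mathbb E_i$ integrate out $Z_i$, and put $D_i=\mathrm{Id}-\mathbb E_i$ and $D_B=\prod_{i\in B}D_i$. A square-integrable statistic has the orthogonal decomposition $F=\sum_AF_A$ over $A\subseteq\{1,\dots,n\}$, and $D_BF=\sum_{A\supseteq B}F_A$.

If $h^{(j)}$ is the $j$th Hoeffding kernel of the seed-averaged learner, then $U_A=\mathbb P\{A\subseteq\iota_b\}\,h^{(|A|)}(Z_A)$. For $U_{[j]}=\sum_{|A|=j}U_A$ this gives
$$
\mathbb E|U_{[j]}|^2=\binom sj^2\binom nj^{-1}\mathbb E|h^{(j)}|^2\le\min\{k,\ \rho^j\kappa_n\}\lesssim\bar\rho^{\,j}, \tag{3}
$$
uniformly in $j$. Here we used $\binom sj\mathbb E|h^{(j)}|^2\le\kappa_n$ and Assumption 1(i).

For $u\in\mathbb C^n$, write $u^B=\prod_{i\in B}u_i$ and define
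$$
F(u)=\sum_AF_A\prod_{i\in A}(1+u_i)=\sum_Bu^BD_BF .
$$
The symbols $\hat\theta(u)$ and $L_b(u)$ keep their meaning from Section 2.

Fix $\lambda>0$ with $(1+\lambda)\bar\rho<1$. By Cauchy–Schwarz, $|F(u)|^2\le e^{|u|^2/\lambda}\sum_B\lambda^{|B|}|D_BF|^2$. Hence
$$
\mathbb E\sup_{u\in\mathbb C^n,\,|u|\le T}|F(u)|^2\le e^{T^2/\lambda}\sum_A(1+\lambda)^{|A|}\,\mathbb E|F_A|^2. \tag{4}
$$

Since $U^{(i)}=\sum_j\frac n{n-j}\mathbb E_iU_{[j]}$, we have $\Delta_i-D_iU=-\sum_j\frac j{n-j}\mathbb E_iU_{[j]}$. Only $j\le s\le\bar\rho n$ occur, so (3) yields
$$
\sum_i\mathbb E|\Delta_i-D_iU|^2=O(1/n). \tag{5}
$$

A *kernel of order $j$* will mean a sequence $f=(f_n)$ of symmetric real functions on $\mathcal Z^j$ that is bounded in $L^2(P^j)$ and integrates to zero in each argument. We call it *diffuse* if
$$
e_n(f):=\max_{1\le l\le j}n^{-l}\,\big\|\mathbb E[f_n^2\mid Z_1,\dots,Z_l]\big\|_\infty\to0 .
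$$
A diffuse kernel is *primitive* if, for each $0<l<j$, its norm as an integral operator $L^2(P^{j-l})\to L^2(P^l)$ tends to zero. Put
$$
I(f)=n^{-j/2}\sum_{i_1,\dots,i_j\text{ distinct}}f_n(Z_{i_1},\dots,Z_{i_j}),
$$
so that $\mathbb EI(f)^2=(1+o(1))\,j!\,\mathbb Ef_n^2$. Each coordinate of $U_{[j]}$ has this form. We also apply $I$ to tensor products of kernels, for which symmetrizing does not change the value.

### A.2 Proof for Theorem 3

Take the subsequence and the primitive kernels $p_a$, of orders $j_a$, given by Lemma 10. For a finitely supported multi-index $\alpha$, let $p^\alpha$ be the tensor product containing $\alpha_a$ copies of $p_a$. Its order is $\langle\alpha\rangle=\sum_aj_a\alpha_a$. Define
$$
G_{n,a}=I(p_a),\qquad W_\alpha=I(p^\alpha),\qquad \Pi_{ai}=D_iG_{n,a}.
$$
By Lemma 12, the $G_{n,a}$ have the stated Gaussian limit, and $\mathbb E[W_\alpha W_\beta]\to\alpha!\,\mathbb I\{\alpha=\beta\}$.

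Pass to a further subsequence along which $\mathbb E[UW_\alpha]/\alpha!\to\gamma_\alpha\in\mathbb R^k$ for all $\alpha$, and along which each $\mathbb E|U_{[j]}|^2$ converges. Let $\mathcal A_r$ be the set of $\alpha$ supported on $\{1,\dots,r\}$ with $\langle\alpha\rangle\le r$, and put $g_r=\sum_{\alpha\in\mathcal A_r}\gamma_\alpha H_\alpha$.

Fourier coefficients give the best $L^2$ approximation in the limit. Lemma 10 therefore implies, for each $j$,
$$
\lim_{r}\lim_n\mathbb E\Big|U_{[j]}-\sum_{\alpha\in\mathcal A_r,\,\langle\alpha\rangle=j}\gamma_\alpha W_\alpha\Big|^2=0,
\qquad
\sum_{\langle\alpha\rangle=j}\alpha!\,|\gamma_\alpha|^2=\lim_n\mathbb E|U_{[j]}|^2\lesssim\bar\rho^{\,j}. \tag{6}
$$
The inner limit on the left is also $\lesssim\bar\rho^{\,j}$, uniformly in $r$. Apply (4) to $U-\sum_{\mathcal A_r}\gamma_\alpha W_\alpha$, use dominated convergence in $j$, and then apply Lemma 12(iii). For all $T,\delta>0$ we obtain
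$$
\lim_{r\to\infty}\limsup_n\mathbb P\Big\{\sup_{u\in\mathbb R^n,\,|u|\le T}|U(u)-g_r(G_n+\Pi u)|>\delta\Big\}=0. \tag{7}
$$

By (6), $g_r(G)$ converges in $L^2$. Taking $u=0$ in (7) and in Lemma 8(i) proves part (i).

For part (ii), fix $r$. The first $r$ rows of $\Pi$ satisfy the conditions of Lemma 13 with $\Lambda=\operatorname{diag}(j_a)$. Since $g_r$ is continuous and $G_n$ is tight, it suffices to consider a finite net of vectors $v$ with $\sum_av_a^2/j_a<c$. For each such $v$, Lemma 13(ii) gives a data-dependent $u(v)$ that lies in $\mathcal U(c)$ with probability tending to one and satisfies $\Pi u(v)=v+o_p(1)$. By Lemma 8(i), the point $\hat\theta(u(v))\in\mathcal C_n(c)$ equals $U(u(v))+o_p(1)$. Now (7) gives (ii).

Part (iii) follows from Lemma 8(ii), (7) and Lemma 13(i). ∎

We record the Gaussian counterpart of (4). Apply Cauchy–Schwarz to Taylor's formula $g_r(G+v)=\sum_\beta v^\beta\partial^\beta g_r(G)/\beta!$. For complex $v$ this gives
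$$
\mathbb E\sup_{|v|\le T}|g_r(G+v)|^2\le e^{T^2/\lambda}\sum_{\alpha\in\mathcal A_r}(1+\lambda)^{\sum_a\alpha_a}\,\alpha!\,|\gamma_\alpha|^2. \tag{8}
$$
By (6), the right side is bounded independently of $r$ and of the subsequence. The same inequality holds for $g_r-g_{r'}$, with the sum over $\mathcal A_r\setminus\mathcal A_{r'}$.

### A.3 Proof for Theorem 1

Let $\delta_n(y)$ be the infimum of the $\delta>0$ such that
$$
\mathbb P\{y\in\mathcal C_n(c)^\delta\}\ge\mathbb P\{\chi^2_k\le c\}-\delta\qquad\text{for all }c>0.
$$
It suffices to show that $\inf_{|y|\le K}\delta_n(y)\to0$ for some constant $K$, since $m_n$ can then be taken to be a near minimizer. We may argue along a subsequence from Theorem 3, provided $K$ does not depend on it.

Fix $\delta>0$. Choose $0<c_1<\dots<c_J$ that divide the $\chi^2_k$ law into pieces of mass at most $\delta$. Choose $r\ge k$ so that the lower limit in Theorem 3(ii) is at least $1-\delta$ at every $c_i$.

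Apply the waist inequality to $g_r$, adding unused Gaussian coordinates if necessary. This gives a point $y$ such that
$$
\mathbb P\big\{y\in\{g_r(G+v):|v|^2\le c\}\big\}\ge\mathbb P\{\chi^2_k\le c\}\qquad\text{for all }c.
$$
Taking $c=1$ and using (8) with Markov's inequality bounds $|y|$ by a constant $K$ of the required kind.

The set $\{x:\min_{|v|^2\le c_i}|g_r(x+v)-y|<\delta\}$ is open and has Gaussian measure at least $\mathbb P\{\chi^2_k\le c_i\}$. Since $j_a\ge1$, the condition $|v|^2\le c_i$ implies $\sum_av_a^2/j_a\le c_i$. The portmanteau theorem and Theorem 3(ii) therefore give
$$
\liminf_n\mathbb P\{y\in\mathcal C_n(c_i)^{2\delta}\}\ge\mathbb P\{\chi^2_k\le c_i\}-\delta .
$$
The regions increase with $c$, so $\limsup_n\delta_n(y)\le2\delta$. As $\delta$ was arbitrary, the theorem follows. ∎

### A.4 Proof for Theorem 2

Work along a subsequence from Theorem 3. By (3) and (6), $g(G)$ has mean zero and variance one.

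We first show that $g(G)$ has no atoms. By (8), along a subsequence of $r$, the maps $z\mapsto g_r(G+z\mathbf e_a)$ almost surely converge locally uniformly on $\mathbb C$, for every coordinate vector $\mathbf e_a$. So $g$ has a version that is entire on almost every coordinate line. A level set either contains such a line or meets it in a null set. Its indicator thus almost surely does not depend on any single coordinate, and by the zero–one law it has probability zero or one. Probability one is excluded because the variance is one.

(ii) By tightness we may assume $\vartheta_n\to\vartheta\in\mathbb R$, and then $\mathbb P\{g(G)\le\vartheta\}=\Phi(b)$. The Gaussian isoperimetric inequality (Borell, 1975) states that a set of measure $\Phi(x)$ has a $t$-neighborhood of measure at least $\Phi(x+t)$. With $t=\sqrt c$, it gives
$$
\mathbb P\Big\{\min_{|v|\le t}g_r(G+v)\le\vartheta-2\delta\Big\}\ge\Phi\Big(t+\Phi^{-1}\big(\mathbb P\{g_r(G)\le\vartheta-2\delta\}\big)\Big).
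$$
Apply the portmanteau theorem to the open set where this minimum is below $\vartheta-3\delta/2$, and use Theorem 3(ii). Letting $r\to\infty$ and then $\delta\to0$ yields
$$
\liminf_n\mathbb P\{\min\mathcal C_n(c)\le\vartheta_n\}\ge\Phi(t+b).
$$
In the same way, $\liminf_n\mathbb P\{\max\mathcal C_n(c)\ge\vartheta_n\}\ge\Phi(t-b)$. Since $\mathcal C_n(c)$ is an interval, it misses $\vartheta_n$ with limiting probability at most $\Phi(-t-b)+\Phi(b-t)=\mathbb P\{\chi_1^2(b^2)>c\}$.

(i) The limit law has no atoms, so $\mathbb P\{\hat\theta_n\le m_n\}\to1/2$. Apply (ii).

(iii) By (5) and (6), $\mathbb E|\nabla g|^2\le\sum_jj\lim_n\mathbb EU_{[j]}^2\le\bar d$. The logarithmic Sobolev inequality (Gross, 1975) states that $\mathbb E[g^2\log g^2]\le2\mathbb E|\nabla g|^2$ when $\mathbb Eg^2=1$. Jensen's inequality under the density $g^2$ then gives
$$
\log\mathbb E|g|\ge-\tfrac12\mathbb E[g^2\log g^2]\ge-\bar d .
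$$
The positive and negative parts of $g$ both have mean $\mathbb E|g|/2$. By Cauchy–Schwarz, $\mathbb P\{g>0\}$ and $\mathbb P\{g<0\}$ are both at least $e^{-2\bar d}/4$. Writing $\mathbb P\{g\le0\}=\Phi(b)$, we get $e^{-2\bar d}/4\le\Phi(-|b|)\le e^{-b^2/2}/2$. Hence $b^2\le4\bar d+\log4$, and (ii) applies. ∎

### A.5 Proof for Corollary 4

The diameter bound follows from Lemma 8(ii), (3) and (4), because $\mathcal U(c)$ is bounded.

Under the additional condition, we may take as $p_1,\dots,p_k$ the diffuse approximations from Lemma 9 to the first-order kernels of the coordinates of $U$. Then $g(x)=x$, and $\hat\theta(u)=G_n+\Pi u+o_p(1)$ uniformly on $\mathcal U(c)$. Lemma 13 gives the Hausdorff approximation. In particular, $0\in\mathcal C_n(c)$ implies $|G_n|\le\sqrt c+o_p(1)$.

Conversely, let $c''<c'<c$ and suppose $|G_n|^2\le c''$. The continuous map $v\mapsto v-\hat\theta(u(v))$ equals $-G_n+o_p(1)$ uniformly on $\{|v|^2\le c'\}$. Outside an event of vanishing probability, it sends this ball into itself. Brouwer's theorem gives a fixed point, at which $\hat\theta(u(v))=0$. Thus $\mathbb P\{\ell(0)\le c\}\to\mathbb P\{\chi^2_k\le c\}$. ∎

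### A.6 Proof for Lemma 5 and Theorem 6

Under Assumption 2, every kernel satisfies $\mathbb E[f_n^2\mid Z_1,\dots,Z_l]\le p_n^{-l}\,\mathbb Ef_n^2=o(n^l)$, and so is diffuse. In the expansion of $\sum_i\mathbb E(D_iI(f))^4$, the index $i$ occurs in all four factors. This sum therefore tends to zero by Lemma 11(i).

It follows that $(\sum_{j\le J}D_iU_{[j]})_i$ satisfies Lindeberg's condition for each $J$. The remainder has total second moment $\sum_{j>J}j\,\mathbb E|U_{[j]}|^2$, which is uniformly small by (3). Together with (5), this proves Lemma 5.

In Theorem 6, $\kappa_n\le1+k/\tau_n^2$. Hence $\kappa_n=O(\rho^{-2d})$ and $M^2\kappa_n/N\le M^2/N+k/M^2\to0$. By Lemma 5, all of Assumption 1 holds, and Theorem 1 applies. ∎

### A.7 Proof for Theorem 7

(i) The single primitive kernel $p_1(z)=z$ suffices in Section A.2. By (8), $g_r\to g$ locally uniformly on $\mathbb C$. The claim about $\mathcal C_n(c)$ follows from Theorem 3.

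For the jackknife intervals, note that $\mathbb E_*\hat\Delta_i=\Delta_i$ and $\sum_i\xi_{bi}^2=s/(1-\rho)$. Hence $\sum_i\mathbb E(\hat\Delta_i-\Delta_i)^2\lesssim s\kappa_n/N\to0$.

Put $V=\sum_jj\gamma_{n,j}W_{j-1}$, so that $D_iU=n^{-1/2}Z_i\,\mathbb E_iV$. By (3), $\sum_i\mathbb E(D_iV)^2=O(1)$. By (3) and Lemma 12, $V=g'(G_n)+o_p(1)$. Combining these facts with (5) gives
$$
\sum_i\big(\hat\Delta_i-n^{-1/2}Z_i\,g'(G_n)\big)^2=o_p(1).
$$
Also $\sum_i\hat\Delta_i=0$, and $g'(G)\ne0$ almost surely because $g$ is entire and nonconstant. Lemma 13, applied to the row vector $\hat\Delta/|\hat\Delta|$, and equation (1) now give the jackknife EL endpoints.

The modification of CMO dilates this interval about $\hat\theta_n$ by a factor $1+O_p(s\kappa_n/(N|\hat\Delta|^2))$, which is $1+o_p(1)$.

(ii) Given a polynomial $g=\sum_{j=1}^d\gamma_jH_j$ of unit variance, take
$$
h_n=\sum_{j=1}^d\gamma_j\,n^{-j/2}\binom nj\binom sj^{-1}\sum_{i_1,\dots,i_j\le s\text{ distinct}}Z_{i_1}\cdots Z_{i_j}.
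$$
Then $U_n=\sum_j\gamma_jW_j$ and $\kappa_n=O(\rho^{-d})$. By Lemma 5, Assumption 1 and (2) hold for any $M\to\infty$ once $N$ grows fast enough.

It remains to choose $g$. Take a finite symmetric family of disjoint compact intervals, each of Gaussian mass at most $\eta/2$ and with total mass at least $1-\eta/2$. Let $\psi$ be smooth, odd and nondecreasing, and equal to a different integer on each interval.

Approximate $\sqrt{\psi'}$ uniformly on a large compact interval by a nonzero even polynomial $q$, and put $g(x)=\int_0^xq^2$. This polynomial is odd and strictly increasing. For a close enough approximation, $|g-\psi|+\sqrt c\,|g'|<1/2$ on the chosen intervals. For any $y$, the inequality $|g(x)-y|\le\sqrt c\,|g'(x)|$ can then hold on at most one of them. Therefore
$$
\sup_y\mathbb P\{|g(G)-y|\le\sqrt c\,|g'(G)|\}\le\eta .
$$
Rescaling $g$ to unit variance preserves this bound. Every sequence of targets has a subsequence converging in $[-\infty,\infty]$, so part (i) and the portmanteau theorem give the claim for $\mathcal J_n(c)$.

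Finally, $0\in g([G-t,G+t])$ exactly when $|G|\le t$. Part (i) thus gives $\ell(\theta_n)\overset d\to\chi^2_1$. ∎

## Appendix B. Auxiliary lemmas

The first lemma connects the reweighted finite forest with the statistic $U(u)$ of Section A.1.

**Lemma 8.** *Let Assumptions 1(i) and 1(iii) hold, fix $T$, and put $\mathcal U_T=\{u\in\mathcal U:|u|\le T\}$.*

*(i) If $u\in\mathcal U_T$ is a function of the data, then $\hat\theta(u)=U(u)+o_p(1)$.*

*(ii) Under (2), $\sup_{u\in\mathcal U_T}|\hat\theta(u)-U(u)|=o_p(1)$.*

**Proof.** *Step 1: uncapped weights.* Let $\mu_{j,l}=\mathbb E[\xi_{b,j+1}\cdots\xi_{b,j+l}\mid\{1,\dots,j\}\subseteq\iota_b]$, taken to be zero if $j>s$ or $j+l>n$. Then $|\mu_{j,l}|\le(1-\rho)^{-l}$. For fixed $j$ and $l\ge1$, the $l$ inclusion indicators are conditionally within $O(1/n)$ of independent Bernoulli($\rho$) variables in total variation. Hence $\mu_{j,l}\to0$.

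Write $[x^l]$ for the coefficient of $x^l$. Since $\xi_{bi}=1$ for $i\in\iota_b$,
$$
\mathbb E_*[L_b(u)h_b]=\sum_j\sum_{l\ge0}\mu_{j,l}\,[x^l]Q_j(x),\qquad
Q_j(x)=\sum_{|A|=j}U_A\prod_{i\in A}(1+u_i)\prod_{i\notin A}(1+xu_i).
$$
The terms with $l=0$ sum to $U(u)$. To bound the others, write
$$
Q_j(x)=U_{[j]}(\tilde u)\prod_i(1+xu_i),\qquad \tilde u_i=\frac{(1-x)u_i}{1+xu_i}.
$$
On the circle $|x|=R:=3/(2(1-\rho))$ we have $|xu_i|\le3/4$, so $|\tilde u|\le4(1+R)T$. Because $\sum_iu_i=0$, we also have $\prod_i|1+xu_i|^2\le e^{R^2T^2}$. Cauchy's estimate, (3) and (4) now give
$$
\mathbb E\sup_{\mathcal U_T}\big|\mathbb E_*[L_b(u)h_b]-U(u)\big|\lesssim\sum_j\sum_{l\ge1}\{(1+\lambda)\bar\rho\}^{j/2}\,|\mu_{j,l}|\,R^{-l}.
$$
This tends to zero by dominated convergence, as $|\mu_{j,l}|R^{-l}\le(2/3)^l$. The same argument for the constant learner gives $\sup_{\mathcal U_T}|\mathbb E_*L_b(u)-1|\to0$.

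*Step 2: the cap.* Put $v=u/(1-\rho)$, so that $\sum_iv_i=0$, $|v_i|\le1/2$ and $L_b(u)\le\exp(\sum_{i\in\iota_b}v_i)$. Convex functions of a sample sum have no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Thus, for $p>0$,
$$
\mathbb E_*L_b(u)^p\le\Big(\frac1n\sum_ie^{pv_i}\Big)^s\le\exp\big(\tfrac12\rho\,p^2e^{p/2}|v|^2\big)\le\exp(C\rho e^p).
$$
The right side is bounded when $p=2+\log(1/\rho)$. Hence
$$
\mathbb E_*[L_b^2\,\mathbb I\{L_b>M\}]\lesssim M^{2-p}=\rho^{\log M}=o(\rho^d).
$$
Since $\mathbb E_*|h_b|^2=O_p(\rho^{-d})$, Cauchy–Schwarz shows that the cap changes both expectations in Step 1 by $o_p(1)$, uniformly on $\mathcal U_T$.

*Step 3: Monte Carlo error.* Divide the numerator and denominator of $\hat\theta(u)$ by $N$. At a data-dependent $u$, each has conditional variance $O_p(M^2\kappa_n/N)$. This proves (i).

For (ii), let $x_b\in\mathbb R^{n+1}$ consist of a one followed by the indicator vector of $\iota_b$. Then $\log L_b(u)=a(u)^\top x_b$, where
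$$
a_0=\sum_i\log\Big(1-\frac{\rho u_i}{1-\rho}\Big),\qquad a_i=\log(1+u_i)-\log\Big(1-\frac{\rho u_i}{1-\rho}\Big).
$$
Using $\sum_iu_i=0$, we have $|a(u)|\lesssim1$ on $\mathcal U_T$.

The map $y\mapsto\min\{e^y,M\}$ is $M$-Lipschitz. Apply symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) to each coordinate of $h_b$, with independent signs $\epsilon_b$. The conditional expectation of the uniform Monte Carlo error in the numerator is at most a constant times
$$
M\Big(\mathbb E_*\Big|\frac1N\sum_b\epsilon_bh_bx_b\Big|^2\Big)^{1/2}=M\Big(\frac{(s+1)\,\mathbb E_*h_b^2}{N}\Big)^{1/2}.
$$
This is $o_p(1)$ by (2). The denominator is the case $h_b=1$. ∎

**Lemma 9 (Truncation).** *Under Assumption 1, if $I(f)$ is a coordinate of $U_{[j]}$, there is a diffuse kernel $f'$ with $\mathbb E(f_n-f_n')^2\to0$.*

**Proof.** We treat $U$ as scalar. For $\varepsilon>0$, the function $\psi(x)=(x-\varepsilon)_+$ is convex, nondecreasing and superadditive on $[0,\infty)$. By Assumption 1(ii) and (5), $\sum_i\mathbb E\psi((D_iU)^2)\to0$.

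Put $V=\sum_A2^{-|A|}U_A$. For $S\subseteq\{1,\dots,n\}$, let $\epsilon_l=1$ if $l\in S$ and $\epsilon_l=-1$ otherwise. Then
$$
\mathbb E[D_iU\mid Z_S]=(D_iV)(\epsilon)=\sum_B\epsilon^BD_BD_iV .
$$
Averaging the square over all $S$ gives $\sum_B(D_BD_iV)^2\ge\sum_{B\ni i}(D_BV)^2$. By superadditivity and Jensen's inequality,
$$
\sum_{B\ne\emptyset}\mathbb E\psi((D_BV)^2)\le\sum_i\mathbb E\psi((D_iU)^2)\to0 .
$$

For nonempty $B\subseteq\{1,\dots,j\}$, put $\phi_B=\mathbb E[f_n^2\mid Z_B]$. The components $U_A$ with $A\supseteq B$ are orthogonal given $Z_B$. Keeping those of size $j$ shows that $\mathbb E[(D_BV)^2\mid Z_B]\gtrsim n^{-|B|}\phi_B$. There are $\binom n{|B|}$ sets of the same size as $B$, so Jensen's inequality gives $\mathbb E(\phi_B-\varepsilon n^{|B|})_+\to0$ for every $\varepsilon>0$. Consequently, for some $\varepsilon_n\to0$,
$$
\mathbb E[\phi_B\,\mathbb I\{\phi_B>\varepsilon_nn^{|B|}\}]\to0\qquad\text{for all such }B.
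$$

Let $\bar f_n=f_n\prod_B\mathbb I\{\phi_B\le\varepsilon_nn^{|B|}\}$. Then $\mathbb E(f_n-\bar f_n)^2\to0$ and $\mathbb E[\bar f_n^2\mid Z_B]\le\varepsilon_nn^{|B|}$.

Finally, set $f_n'=D_1\cdots D_j\bar f_n$. This orthogonal projection fixes $f_n$, so it does not increase the distance to $f_n$. It preserves diffuseness, because integrating out the arguments in a set $C$ gives a function whose conditional second moment given $Z_B$ is at most $\mathbb E[\bar f_n^2\mid Z_{B\setminus C}]=o(n^{|B|})$. ∎

**Lemma 10 (Factorization).** *Under Assumption 1, every subsequence has a further subsequence along which there are at most countably many primitive kernels $p_a$, of orders $j_a$, with two properties.*

*(i) If $j_a=j_b$, then $j_a!\,\mathbb E[p_ap_b]\to\mathbb I\{a=b\}$.*

*(ii) For all $j$ and $\delta>0$, each coordinate of $U_{[j]}$ is eventually within $\delta$ in $L^2$ of a fixed finite linear combination of the $I(p^\alpha)$ with $\langle\alpha\rangle=j$.*

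**Proof.** Fix a free ultrafilter containing the given subsequence. Until the last paragraph, all limits, including those that define diffuse and primitive kernels, are taken along it. Let $\mathcal H_j$ be the space of diffuse kernels of order $j$ with inner product $\lim_nj!\,\mathbb E[f_nf_n']$, modulo null elements.

This space is complete. Indeed, suppose $\|f^{(l)}-f^{(l')}\|<2^{-l}$ whenever $l'>l$. Let $l(n)$ be the largest $L\le n$ such that $e_n(f^{(L)})\le1/L$ and $j!\,\mathbb E(f_n^{(l)}-f_n^{(L)})^2\le4^{-l}$ for all $l\le L$, with $l(n)=1$ if there is none. Then $l(n)\to\infty$, and $(f_n^{(l(n))})$ is a diffuse limit of the sequence.

The symmetrized tensor product is a continuous bilinear map $\mathcal H_l\times\mathcal H_{j-l}\to\mathcal H_j$. Let $\mathcal P_j$ be the orthogonal complement of all such products with $0<l<j$.

We claim that every $f\in\mathcal P_j$ is primitive. If not, one of its operator norms $\eta_n$ has a positive limit. Let $a_n$ and $b_n$ be corresponding unit singular functions, so that
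$$
a_n=\eta_n^{-1}\int f_n(\cdot,z)\,b_n(z)\,dP^{j-l}(z).
$$
Then $a_n$ is symmetric and integrates to zero in each argument. By Cauchy–Schwarz, $a_n^2\le\eta_n^{-2}\,\mathbb E[f_n^2\mid Z_1,\dots,Z_l]$, so $a$ is diffuse. The same holds for $b$. But $\mathbb E[f_n\,(a_n\otimes b_n)]=\eta_n\not\to0$, which contradicts $f\in\mathcal P_j$.

By induction on $j$, products of elements of $\mathcal P_1,\dots,\mathcal P_j$ with total order $j$ span a dense subspace of $\mathcal H_j$. Countably many such elements suffice to approximate the countably many kernels from Lemma 9. Orthonormalize them within each order to obtain the $p_a$. Only countably many numerical limits are now involved, and a diagonal argument gives an ordinary subsequence along which they all hold. ∎

For the next lemma, take kernels $f_1,\dots,f_q$ with $J$ argument slots in total. Let $\pi$ be a partition of the slots in which no block contains two slots of the same factor. Define
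$$
E_n(\pi)=n^{-J/2}\sum\mathbb E\prod_{l=1}^qf_l,
$$
where the sum is over assignments of observations to slots such that two slots receive the same index exactly when they share a block.

**Lemma 11 (Diagrams).** *(i) For diffuse kernels, $E_n(\pi)\to0$ unless every block has size two.*

*(ii) Suppose every factor is one of the $p_a$. Call $\pi$ a coupling if it arranges the factors in pairs of copies of the same $p_a$ and matches the slots within each pair. Then $E_n(\pi)\to\prod_{\text{pairs}}1/j_a!$ for a coupling, and $E_n(\pi)\to0$ otherwise.*

**Proof.** (i) A singleton block makes the expectation zero, so suppose there is none. Each block is a variable of integration. Let $t(v)$ be the position of the second factor containing the variable $v$, and let $B_l$ be the set of variables of $f_l$ with $t(v)<l$. Then $\sum_l|B_l|=J-2|\pi|$.

Bound $\mathbb E\prod_l|f_l|$ in stages $l=q,\dots,1$. At stage $l$, the factors after $f_l$ have already been replaced by constants, so each variable with $t(v)=l$ occurs in exactly two remaining factors. Integrate it by Cauchy–Schwarz, which replaces both factors by their $L^2$ norms in that variable. After this, the $l$th factor has become $\mathbb E[f_l^2\mid Z_{B_l}]^{1/2}$, and we replace it by its supremum. The outcome is
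$$
|E_n(\pi)|\le\prod_l\big(n^{-|B_l|}\,\|\mathbb E[f_l^2\mid Z_{B_l}]\|_\infty\big)^{1/2}.
$$
Every term is bounded, and a term with $B_l\neq\emptyset$ tends to zero. Such a term exists whenever a block has size at least three.

(ii) Let all blocks have size two. Suppose a factor shares some but not all of its variables with another factor. Integrate those shared variables first. By primitivity, the resulting function has $L^2$ norm $o(1)$, and the same Cauchy–Schwarz bound gives $E_n(\pi)\to0$. If there is no such factor, the factors are matched whole in pairs, and Lemma 10(i) gives the limit. ∎

**Lemma 12 (Reweighting as a shift).** *In the notation of Section A.2:*

*(i) The mixed moments of the $G_{n,a}$ converge to those of independent standard normals, and $\mathbb E(W_\alpha-H_\alpha(G_n))^2\to0$.*

*(ii) $\sum_i\Pi_{ai}\Pi_{bi}\overset p\to j_a\mathbb I\{a=b\}$, $\max_i|\Pi_{ai}|\overset p\to0$, and $\sum_i\Pi_{ai}=O_p(1)$.*

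*(iii) $\sup_{u\in\mathbb R^n,\,|u|\le T}|W_\alpha(u)-H_\alpha(G_n+\Pi u)|\overset p\to0$.*

**Proof.** Every expectation below is a finite linear combination of terms $E_n(\pi)$, so only couplings contribute to its limit.

(i) Two copies of $p_a$ have $j_a!$ slot matchings. Each admissible pairing of the factors therefore contributes one in total. Two factors within the same $W_\alpha$ cannot be paired, because their indices are distinct. This is the diagram formula for moments of products of the $H_\alpha(G)$ (Janson, 1997, Theorem 3.12). Hence the mixed moments of the $G_{n,a}$ and $W_\alpha$ converge to those of the $G_a$ and $H_\alpha(G)$. Expanding the square proves the last claim.

(ii) We have
$$
\Pi_{ai}=j_an^{-j_a/2}\sum p_a(Z_i,Z_{i_2},\dots,Z_{i_{j_a}}),
$$
with the sum over distinct indices different from $i$. In $\sum_i\Pi_{ai}\Pi_{bi}$, the two factors share an index, so a coupling must pair them. This requires $a=b$ and leaves $(j_a-1)!$ slot matchings. The mean thus tends to $j_a\mathbb I\{a=b\}$, and by the same count the second moment tends to its square.

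Lemma 11(i) gives $\mathbb E\sum_i\Pi_{ai}^4\to0$. Finally, $\sum_i\Pi_{ai}=j_aG_{n,a}$.

(iii) Let $j=\langle\alpha\rangle$. Expanding the weights over subsets $R$ of the $j$ slots gives
$$
W_\alpha(u)=n^{-j/2}\sum_{i_1,\dots,i_j\text{ distinct}}p^\alpha(Z_{i_1},\dots,Z_{i_j})\prod_{l=1}^j(1+u_{i_l})=\sum_R\langle T_R,u^{\otimes|R|}\rangle .
$$
Here $T_R$ is the array indexed by $(i_l)_{l\in R}$ that is obtained by summing $n^{-j/2}p^\alpha$ over the other indices.

*Case 1: $R$ contains two slots $l,l'$ of one factor.* View $T_R$ as a matrix $A$ with row index $i_l$. Then
$$
|\langle T_R,u^{\otimes|R|}\rangle|^4\le T^{4|R|}\operatorname{tr}\{(AA^\top)^2\}=T^{4|R|}\sum_{x,x',y,y'}A_{xy}A_{x'y}A_{x'y'}A_{xy'} .
$$
In the first copy of $A$, that factor shares slot $l$ with a factor of the fourth copy and slot $l'$ with a factor of the second copy. No coupling allows this, so the expectation of the right side tends to zero.

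*Case 2: $R$ contains at most one slot of each factor.* Call the factors that meet $R$ marked. Let $\beta_a$ count the marked copies of $p_a$, and let $a(l)$ be the type of the factor containing slot $l$. Define
$$
T_R'\big((i_l)_{l\in R}\big)=W_{\alpha-\beta}\prod_{l\in R}\frac{\Pi_{a(l),i_l}}{j_{a(l)}} .
$$
This is the same sum as $T_R$, except that a marked factor may now share indices with other factors.

Consider $\mathbb E|T_R|^2$, $\mathbb E\langle T_R,T_R'\rangle$ and $\mathbb E|T_R'|^2$. In each, a marked factor shares an index with its counterpart in the other array. A coupling must pair the two, and then neither shares an index with any further factor. The three expectations thus have the same couplings and the same limit. Hence $\mathbb E|T_R-T_R'|^2\to0$.

There are $\prod_a\binom{\alpha_a}{\beta_a}j_a^{\beta_a}$ sets $R$ with a given $\beta$. Therefore, uniformly over $|u|\le T$,
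$$
W_\alpha(u)=\sum_{\beta\le\alpha}\binom\alpha\beta(\Pi u)^\beta\,W_{\alpha-\beta}+o_p(1).
$$
Parts (i) and (ii), with the identity $H_\alpha(x+v)=\sum_{\beta\le\alpha}\binom\alpha\beta v^\beta H_{\alpha-\beta}(x)$, complete the proof. ∎

The last lemma is the usual quadratic approximation of EL, stated for sets. Let $\mathcal V(c)\supseteq\mathcal U(c)$ be the set of all $u$ with $u_i>-1$, $\sum_iu_i=0$ and $-2\sum_i\log(1+u_i)\le c$.

**Lemma 13.** *There is a constant $T_c$ such that $|u|\le T_c$ on $\mathcal V(c)$. Suppose a random $r\times n$ matrix $\Pi$ satisfies $\Pi\Pi^\top\overset p\to\Lambda\succ0$, $\max_{a,i}|\Pi_{ai}|\overset p\to0$ and $\Pi\mathbf 1=O_p(1)$. Then:*

*(i) $\sup_{u\in\mathcal V(c)}|\Lambda^{-1/2}\Pi u|\le\sqrt c+o_p(1)$.*

*(ii) Let $u(v)=(I-\mathbf 1\mathbf 1^\top/n)\Pi^\top\Lambda^{-1}v$ and $c'<c$. Uniformly over $v^\top\Lambda^{-1}v\le c'$, we have $\Pi u(v)=v+o_p(1)$, and all these $u(v)$ lie in $\mathcal U(c)$ with probability tending to one.*

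**Proof.** When $\sum_iu_i=0$, Taylor's theorem gives
$$
-2\sum_i\log(1+u_i)=\sum_i2\{u_i-\log(1+u_i)\}=\sum_i\frac{u_i^2}{(1+\bar u_i)^2}, \tag{9}
$$
with $\bar u_i$ between $0$ and $u_i$. On $\mathcal V(c)$, each summand lies in $[0,c]$. The middle expression then bounds $\max_iu_i$, and the last one bounds $|u|$.

(i) Fix $\eta>0$ and split $u$ according to whether $|u_i|\le\eta$. By (9), the small coordinates have Euclidean norm at most $(1+\eta)\sqrt c$. The large coordinates have $\ell^1$ norm at most $T_c^2/\eta$, so they contribute $o_p(1)$ to $\Pi u$. Let $\eta\to0$.

(ii) The assumptions give, uniformly in $v$, that $\Pi u(v)=v+o_p(1)$, $\max_i|u_i(v)|=o_p(1)$ and $|u(v)|^2\le c'+o_p(1)$. The claim follows from (9). ∎
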